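# Stability of Robust Inference: An Exponential Gap Between Two and Three Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust inference, a learner predicts the label of an input that an adversary has corrupted. We ask how much a policy within $\delta$ of optimal must change when the target labels change. With two labels, the policy can be made $2/\delta$-Lipschitz in the labels, for arbitrary corruptions. With three labels, we construct instances on which every $\delta$-optimal rule responds to some single change of label by moving its predictions by $2^{\Omega(1/\delta)}$, in total variation summed over the domain. These instances have a uniform input distribution, at most two corruptions per input, and a bounded number of preimages per corrupted input. They also require $2^{\Omega(1/\delta)}$ label queries for one prediction, even when everything except the labels is known. Both exponents are tight when the numbers of corruptions and preimages are bounded. More generally, we classify all finite gain matrices. For any fixed bound $\alpha\ge2$ on the number of corruptions, the best worst-case Lipschitz constant is $O(1/\delta)$ if the attainable gains are determined by pairs of labels, and $2^{\Theta(1/\delta)}$ otherwise.

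## 1. Introduction

Consider a mail filter that sorts messages into several categories, while senders edit their messages to mislead it. The operator discovers that one reference message was mislabeled, corrects it, and recomputes the filter. One would hope that few decisions change. An exactly optimal filter may be sensitive to ties, but the operator is willing to give up a little accuracy in exchange for stability.

We study this trade-off in the model of Feige, Mansour and Schapire (2018). They characterize the optimal multiclass policy as a fractional independent set in a hypergraph, and approximate it by a local algorithm. When the numbers of labels, corruptions and preimages are fixed, their algorithm comes within $\delta$ of the optimum after reading $\exp(O(1/\delta^2))$ labels near the observed input. Each label therefore influences at most $\exp(O(1/\delta^2))$ predictions.

We determine how far these two bounds can be improved. Both can be lowered to $2^{O(1/\delta)}$, and with three or more labels neither can be lowered further. The lower bound on influence is our main result. It applies even to algorithms that read the whole instance and have unlimited time.

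Two labels behave differently: they admit a Lipschitz constant of $2/\delta$, whatever the corruptions are. We identify the property responsible for this, which is that a vector of gains can be attained whenever every two of its coordinates can. Every finite gain matrix with this property admits a constant of $O(1/\delta)$, and every other one has instances requiring $2^{\Omega(1/\delta)}$. For example, with three or more labels, an option to abstain removes the exponential instability exactly when abstaining earns at least half as much as a correct answer.

The separation between two and three labels concerns stability. We do not claim that two labels admit polynomially many queries, and we do not determine the best dependence on the number of corruptions.

### Related work

The closest work is Feige et al. (2018), which extends the binary results of Feige et al. (2015) and proves no lower bound on queries or stability. Optimal multiclass robust classifiers have also been characterized by García Trillos et al. (2022) and Dai et al. (2023), and for general losses by García Trillos and García Trillos (2025). Dobriban et al. (2020) observe that optimal thresholds can jump in a three-class Gaussian model. Our lower bound covers all approximately optimal randomized policies.

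Sensitivity and Lipschitz continuity of algorithms were studied by Varma and Yoshida (2023) and Kumabe and Yoshida (2023). Liu et al. (2024) use quadratic regularization for packing programs, with bounds that grow as the square root of the number of variables. Fleming and Yoshida (2024), Fleming et al. (2026) and Yoshida and Zhang (2026) prove lower bounds for integral solutions, which grow with the instance size at a fixed accuracy. No such bound can hold for our bounded-degree fractional problem, since it has a local algorithm. The issue here is the dependence on $\delta$.

For local computation of matchings, Behnezhad et al. (2023) prove a query lower bound of $\Delta^{\Omega(1/\delta)}$. It uses a hidden $n$-vertex graph of degree $\Delta\ge\log^4n$, whereas our graph is known and has constant degree. Cohen and Roghani (2026) match their bound on bipartite graphs using an extragradient method. Our general upper bound is a routine application of that method, as analyzed by Nemirovski (2004).

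Our construction borrows several ideas. Its equations form a product complex of the kind used for quantum codes (Tillich and Zémor, 2014; Bravyi and Hastings, 2014), here over the reals. We treat large coordinates cluster by cluster, as Kovalev and Pryadko (2013) and Gottesman (2014) treat faults. Using redundancy to make all coordinates small is the idea behind Kashin representations (Lyubarskii and Vershynin, 2010). Our positive result combines threshold variables for two-variable inequalities (Hochbaum et al., 1993) with translation submodularity (Murota, 2003). The abstention threshold $1/2$ also arises in the design of surrogate losses (Ramaswamy et al., 2018).

## 2. The inference model

A *structure* consists of finite sets $\mathcal X$ and $\mathcal Z$ of uncorrupted and corrupted inputs, a distribution $D$ on $\mathcal X$, and nonempty sets $\rho(x)\subseteq\mathcal Z$ of allowed corruptions. We write $\alpha$ and $\beta$ for upper bounds on $|\rho(x)|$ and $|\rho^{-1}(z)|$. A *target* is a function $f:\mathcal X\to\mathcal Y=\{1,\dots,k\}$, where $k\ge2$.

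The learner has a finite set $\mathcal A$ of actions and a gain $g:\mathcal A\times\mathcal Y\to[0,1]$, extended linearly to distributions $p\in\Delta(\mathcal A)$. The *accuracy gain*, used by Feige et al. (2018), has $\mathcal A=\mathcal Y$ and $g(p,y)=p(y)$. The value of a policy $h:\mathcal Z\to\Delta(\mathcal A)$ is
$$\mathrm{acc}_f(h)=\sum_x D(x)\min_{z\in\rho(x)}g(h(z),f(x)),$$
and $\mathrm{acc}^*_f$ denotes its maximum.

For a fixed structure, a *rule* assigns a policy $h_f$ to every target $f$. It is *$\delta$-optimal* if $\mathrm{acc}_f(h_f)\ge\mathrm{acc}_f^*-\delta$ for all $f$. In particular, a rule with approximation ratio $1-\delta$ is $\delta$-optimal. Given a distribution $\mu$ on $\mathcal Z$, the rule is *$L$-stable* if, for all $f$ and $f'$,
$$\mathbb E_{z\sim\mu}\,d_{TV}(h_f(z),h_{f'}(z))\le L\Pr_{x\sim D}[f(x)\ne f'(x)].$$
The rule *uses $Q$ label queries* if each $h_f(z)$ can be computed with at most $Q$ adaptive queries to $f$ and free access to the structure.

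Our lower bounds allow a random seed, in which case values and distances are averaged over the seed. The mean policy of such a rule is again $\delta$-optimal, because $\mathrm{acc}_f$ is concave, and taking means does not increase distances.

Call $u\in\mathbb R^{\mathcal Y}$ *attainable* if some $p$ has $g(p,y)\ge u_y$ for all $y$. The attainable vectors form a full-dimensional, downward closed polyhedron $P$. Attainability on a subset of the labels is defined in the same way. We call $g$ **pairwise** if every vector that is attainable on each pair of labels is attainable.

Throughout, $0<\delta<1$, and $\mathrm{clip}_\tau$ truncates each coordinate to $[-\tau,\tau]$. Every proof that is sketched or omitted in the text appears in full in Appendix A.

## 3. Characterizing the stable gains

### 3.1. Pairwise gains

**Theorem 1** *If $g$ is pairwise, then every structure and every $\mu$ admit a $\delta$-optimal rule that is $C_g/\delta$-stable, where $C_g$ depends only on $g$. For the accuracy gain with two labels one can take $C_g=2$, and for $\delta\le1/4$ some structure requires $L\ge1/(8\delta)$.*

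**Proof sketch.** Introduce a variable for each statement "the gain at $z$ for label $y$ is at least $i/m$." For a pairwise gain, each constraint involves at most two variables. We maximize the value minus a quadratic penalty. The maximizers for two targets can be moved toward each other by a clipped step, and comparing objective values bounds their $\ell_1$ distance. ∎

### 3.2. Arbitrary gains

**Theorem 2** *For every $g$, every structure and every $\mu$, there is a $\delta$-optimal rule that is $2^{O(\alpha/\delta)}$-stable and uses $(2\alpha\beta)^{O(\alpha/\delta)}$ label queries. The implied constants depend only on $g$.*

**Proof sketch.** Run $O(\alpha/\delta)$ extragradient steps on the game between the learner and the adversary. Each step is local and expands a weighted $\ell_1$ distance by at most a constant factor. ∎

### 3.3. Optimality

The following is our main result. It is proved in Section 4.

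**Theorem 3** *Suppose that $g$ is not pairwise. There are constants $c,\beta_0,\delta_0>0$, depending only on $g$, such that for every $\delta\le\delta_0$ there is a structure with $\alpha=2$ and $\beta\le\beta_0$ on which every $\delta$-optimal rule has the following properties.*

1. *Some two targets that differ on a single input satisfy $\sum_z d_{TV}(h_f(z),h_{f'}(z))\ge2^{c/\delta}$.*
2. *If the rule is $L$-stable for the uniform $\mu$, then $L\ge2^{c/\delta}$.*
3. *If the rule uses $Q$ label queries, then $Q\ge2^{c/\delta}$.*

*For the accuracy gain with $k\ge3$ labels, $D$ can be taken uniform.*

Fix $\alpha\ge2$ and consider the best stability constant that can be guaranteed for all structures and all $\mu$. By Theorems 1–3, as $\delta\to0$ it is $O(1/\delta)$ for pairwise gains and $2^{\Theta(1/\delta)}$ for all others. The criterion is easy to apply.

**Proposition 4**

1. *The accuracy gain is pairwise if and only if $k=2$.*
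2. *For $k\ge3$, add to the accuracy gain an action with gain $t\in[0,1]$ on every label. The result is pairwise if and only if $t\ge1/2$.*
3. *The ordinal gain $g(a,y)=1-|a-y|/(k-1)$, with $\mathcal A=\mathcal Y$, is pairwise for all $k$.*

The lower bound also applies to the hypergraph problem solved by Feige et al. (2018).

**Corollary 5** *For every sufficiently small $\delta$ there is a hypergraph of rank three, with degree bounded by an absolute constant, that has the following property. Any map from $0/1$ vertex weights to $(1-\delta)$-approximate maximum weight fractional independent sets moves by $2^{\Omega(1/\delta)}$ in $\ell_1$ under some change of one weight.*

## 4. The lower bound

### 4.1. Informal overview

A prediction over three labels consists of three numbers with a fixed sum. This suffices to simulate sparse linear equations, provided that the solution and the Lagrange multipliers have bounded coordinates.

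We simulate an orthogonal circuit of depth $R$ that maps each coordinate vector to a vector of $\ell_1$ norm $2^R$. The labels reward the learner for aligning the input of the circuit with a random signal. The input layer carries about a $1/R$ fraction of the probability, so a $\delta$-optimal learner must comply when $R\le c/\delta$. Its predictions at the output layer are then correlated with the transformed signal, which makes them unstable.

The difficulty is boundedness. Inside the circuit the signal is Gaussian and has occasional large coordinates. Scaling it down would lose a factor that grows with $R$, and hence lose the tight exponent. Instead, we run a two-dimensional array of copies of the circuit, joined by a sparse code in each dimension. One dimension lets us remove the peaks of the solution, and the other lets us remove the peaks of the multipliers.

### 4.2. From linear systems to robust inference

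**Lemma 6** *Suppose that $g$ is not pairwise, and let $d\ge1$ be an integer. There are a label $y_0$ and numbers $a,\kappa\in(0,1]$, depending only on $g$ and $d$, with the following property.*

*Let $M$ be an integer matrix with $N$ columns, whose rows and columns have $\ell_1$ norm at most $d$. Let $S$ be a set of columns, and let $K\ge H$ be positive integers with $H$ even. Then there are a structure with $\alpha=2$ and $\beta\le C$, and a number $W$ with $|\mathcal Z|\le W\le CN$, where $C=C(g,d,K)$. For every $s\in\{-H,-H+2,\dots,H\}^S$, extended by zero to the other columns, there are a target $f_s$ and a number $c_s$ such that:*

1. *Each $i\in S$ has its own $2H$ inputs, of probability at most $1/W$ each, whose labels depend only on $s_i$. No other label depends on $s$.*
2. *Each column $i$ has its own two points $z_i^\pm\in\mathcal Z$. With $w_i(h)=a\,[g(h(z_i^+),y_0)-g(h(z_i^-),y_0)]$, every policy satisfies*
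$$W\,\mathrm{acc}_{f_s}(h)\le c_s+\langle s,w(h)\rangle-K\|Mw(h)\|_1 .$$
3. *If $Mw=0$ and $\|w\|_\infty\le\kappa$, then $W\,\mathrm{acc}^*_{f_s}\ge c_s+\langle s,w\rangle$.*

*For the accuracy gain, $D$ can be taken uniform.*

**Proof sketch.** Some facet of $P$ involves at least three labels. An input with two corruptions penalizes the difference between two gains. A ring of such inputs, alternating between labels of the facet, enforces a linear equation. Swapping the labels of two inputs reverses the sign of a linear term. ∎

Note that $\|w(h)\|_\infty\le1$ and $\|w(h)-w(h')\|_1\le\sum_z d_{TV}(h(z),h'(z))$.

### 4.3. The set-up

Fix $R\ge2$. Let $\Gamma$ be a group of order $2^{O(R)}$ with elements $\gamma_1,\dots,\gamma_4$ that satisfy no nontrivial reduced relation of length at most $10R$. To obtain one, following Margulis (1982), fix four free generators of a subgroup of $SL_2(\mathbb Z)$. Words of length at most $10R$ have entries of size $2^{O(R)}$, so it suffices to reduce modulo a large enough integer of size $2^{O(R)}$.

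**The circuit.** The *wires* are $V=V_0\cup\dots\cup V_R$, where $V_t=\{t\}\times\Gamma\times[4]$. For $1\le t\le R$, the *gate* $(t,\gamma)$ has inputs $(t-1,\gamma\gamma_b^{-1},b)$ and outputs $(t,\gamma,b)$, for $b\in[4]$. It applies a fixed orthogonal $4\times4$ matrix with entries $\pm1/2$. Thus layer $t$ is an orthogonal map $U_t:\mathbb R^{V_{t-1}}\to\mathbb R^{V_t}$. Two wires are *adjacent* if they share a gate.

An undirected cycle through $l$ gates gives a reduced relation of length $l$, so $l>10R$. In particular, there is at most one directed path between two wires. Every entry of $U=U_R\cdots U_1$ therefore has absolute value at most $2^{-R}$.

Put $V'=V\setminus V_0$, and define $F:\mathbb R^V\to\mathbb R^{V'}$ by $(Fw)_t=w_t-U_tw_{t-1}$. Its rows and columns have $\ell_1$ norm at most $3$. For $v\in V_t$, let $\chi_v\in\mathbb R^{V_0}$ be row $v$ of $U_t\cdots U_1$, where the empty product is the identity.

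**Lemma 7** *If $c\in\mathbb R^V$ is supported inside a connected set of at most $R$ wires, then $\|\sum_vc_v\chi_v\|_2^2\le8\|c\|_\infty\|c\|_1$.*

**Proof sketch.** The gates around the set form a tree. We push the coefficients toward a root. Orthogonality makes the squared norms telescope, while each coefficient is halved at every step. ∎

**The code.** Let $J=\Gamma$ and $I=\Gamma\times\{1,2\}$. Define $B:\mathbb R^J\to\mathbb R^I$ by
$$(B\phi)(\gamma,b)=\phi(\gamma)+\phi(\gamma\gamma_{2b-1})+\phi(\gamma\gamma_{2b}).$$
The bipartite graph of $B$ has degree $3$ on $I$ and degree $6$ on $J$. A cycle in it gives a nontrivial reduced relation of at most the same length, so its girth exceeds $10R$. Two elements of $I$ are *adjacent* if they have a common neighbor in $J$. Let $\Pi$ be the orthogonal projection onto $\ker B^\top$. Its rank is at least $|I|/2$.

**The signal.** The *sites* are the elements of $I\times I\times V$. Two sites are adjacent if they agree in two coordinates and are adjacent in the remaining one. This graph has degree at most $44$, and each layer has $n=|I|^2|V_0|$ sites. We write $B_1$ and $B_2$ for $B$ acting on the first and second coordinate. The maps $F$, $U_t$ and $U$ act on the third.

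Let $\xi$ be a standard Gaussian vector on $I\times I\times V_0$. Define the signal $\sigma=(\sigma_0,\dots,\sigma_R)$ by
$$\sigma_0=(\Pi\otimes\Pi\otimes\mathrm{Id})\,\xi,\qquad\sigma_t=U_t\sigma_{t-1}.$$
Each coordinate is a centered Gaussian of variance at most one, and
$$B_1^\top\sigma=0,\qquad B_2^\top\sigma=0,\qquad F\sigma=0,\qquad\mathbb E\|\sigma_0\|_2^2\ge n/4.\tag{1}$$

**Lemma 8** *There is an absolute constant $C_0\ge1$ such that, with probability at least $1-2^{-R}$, every connected set $T$ of at most $R$ sites has $\sum_{u\in T}|\sigma(u)|\le C_0R$.*

**Proof.** Fix $T$ and a sign vector $c$ supported on it. The projection of $T$ to $V$ is connected. Since $\Pi$ is a contraction, Lemma 7 gives
$$\mathrm{Var}\langle c,\sigma\rangle\le\sum_{i,i'}\Big\|\sum_vc(i,i',v)\chi_v\Big\|_2^2\le8R.$$
Hence $\Pr[\langle c,\sigma\rangle>C_0R]\le e^{-C_0^2R/16}$. There are $2^{O(R)}$ sites, and each $T$ is traversed by a walk of length at most $2R$. So there are $2^{O(R)}$ pairs $(T,c)$, and a union bound completes the proof. ∎

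When this event occurs, we call $\sigma$ *tame*.

### 4.4. Removing the peaks

In this subsection we write a site as $(i,\nu)$, with $\nu\in I\times V$. A *local relation* is a vector $\lambda\in\mathbb R^{I\times V}$ whose support consists of pairwise adjacent points, and for which $\sum_\nu\lambda_\nu\sigma(i,\nu)=0$ for all $i$. By (1), the rows of $B_2^\top$ and of $F$ give local relations.

**Lemma 9** *If $\sigma$ is tame and $\tau\ge8C_0$, then there is $\phi\in\mathbb R^{J\times I\times V}$ such that:*

1. *$\|\sigma-B_1\phi\|_\infty\le4\tau$.*
2. *$|\sum_\nu\lambda_\nu\phi(j,\nu)|\le2\tau\|\lambda\|_1$ for every $j$ and every local relation $\lambda$.*
3. *$|\phi(j,\nu)|\le\sum_{l\ge1}2^{-l}\max_i(|\sigma(i,\nu)|-\tau)_+$, where the maximum is over $i$ at distance $2l-1$ from $j$ in the graph of $B$, and an empty maximum is zero.*

*The same holds with the first two coordinates interchanged.*

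**Proof.** Put $o=\sigma-\mathrm{clip}_\tau(\sigma)$. A *peak* is a site $u$ with $o(u)\ne0$, and its radius is $r(u)=|\sigma(u)|/\tau>1$. Tameness gives $r(u)\le R/8$. Join two peaks $u,u'$ if their distance is at most $2r(u)+2r(u')$, and call the resulting components *clusters*. The *region* of a cluster is the union of the balls of radius $r(u)$ around its peaks. Distinct regions are disjoint and nonadjacent.

*Clusters are small.* Consider a chain of distinct peaks, each joined to the next, whose radii sum to $\varrho$. Connecting consecutive peaks by shortest paths gives a connected set of at most $4\varrho$ sites. If $\varrho>R/8$, then some initial segment of the chain has its sum of radii in $(R/8,R/4]$. This segment lies in a connected set of at most $R$ sites on which $\sum|\sigma|>\tau R/8\ge C_0R$, contradicting tameness. So $\varrho\le R/8$ for every chain. Each region therefore lies within distance $R$ of each of its peaks.

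*A right inverse for each cluster.* For a cluster $\mathcal C$, choose $j_0\in J$ next to the first coordinate of one of its peaks. The ball of radius $4R$ around $j_0$ in the graph of $B$ is a tree, and it contains all first coordinates of the region.

Define a linear map $A_{\mathcal C}:\mathbb R^I\to\mathbb R^J$ as follows. The vector $A_{\mathcal C}x$ is zero at $j_0$ and outside the tree. If $i\in I$ lies in the tree and has parent $j$, then both children of $i$ receive the value $(x(i)-(A_{\mathcal C}x)(j))/2$. Thus $(BA_{\mathcal C}x)(i)=x(i)$ for $i$ in the tree. Also,
$$|(A_{\mathcal C}x)(j)|\le\sum_{l\ge1}2^{-l}|x(i_l)|,\tag{2}$$
where $i_1,i_2,\dots$ are the successive ancestors of $j$ in $I$. In particular, $A_{\mathcal C}$ does not increase the $\ell_\infty$ norm.

Let $o_{\mathcal C}$ be the restriction of $o$ to $\mathcal C$, and define
$$\phi_{\mathcal C}(\cdot,\nu)=A_{\mathcal C}\,o_{\mathcal C}(\cdot,\nu),\qquad\phi=\sum_{\mathcal C}\big(\phi_{\mathcal C}-\mathrm{clip}_\tau(\phi_{\mathcal C})\big).$$

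Suppose that the term of $\mathcal C$ is nonzero at $(j,\nu)$. Since $\sum_l2^{-l}(l-1)=1$, inequality (2) gives an $l$ with $|o_{\mathcal C}(i_l,\nu)|>(l-1)\tau$. Then $(i_l,\nu)$ is a peak of $\mathcal C$ of radius greater than $l$. Consequently,
$$(i,\nu)\text{ lies in the region of }\mathcal C\text{ for every neighbor }i\text{ of }j.\tag{3}$$
So at most one term is nonzero at $(j,\nu)$, and item 3 follows from (2).

*Item 1.* At a site outside all regions, $|\sigma|\le\tau$, and $B_1\phi=0$ by (3). At a site in the region of $\mathcal C$, only the term of $\mathcal C$ contributes to $B_1\phi$. There $B_1\phi$ is within $3\tau$ of $B_1\phi_{\mathcal C}=o$, which is within $\tau$ of $\sigma$.

*Item 2.* For each $i$, the sites $(i,\nu)$ with $\lambda_\nu\ne0$ are pairwise adjacent, so they meet at most one region. By (3), at most one cluster $\mathcal C$ contributes to $\sum_\nu\lambda_\nu\phi(j,\nu)$. If there is one, the sum is within $\tau\|\lambda\|_1$ of $(A_{\mathcal C}x)(j)$, where $x=\sum_\nu\lambda_\nu o_{\mathcal C}(\cdot,\nu)$. Each $x(i)$ is either zero or equal to
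$$\sum_\nu\lambda_\nu o(i,\nu)=-\sum_\nu\lambda_\nu\,\mathrm{clip}_\tau(\sigma)(i,\nu).$$
Hence $\|A_{\mathcal C}x\|_\infty\le\|x\|_\infty\le\tau\|\lambda\|_1$. ∎

### 4.5. The linear system

The variables are $w=(w^1,w^2,w^3)$, indexed by $I\times I\times V$, $J\times J\times V$ and $J\times I\times V'$, respectively. Define the residuals
$$e^1=Fw^1-B_1w^3,\qquad e^2=B_2^\top w^1-B_1w^2,\qquad e^3=Fw^2-B_2^\top w^3,$$
and let $Mw=2(e^1,e^2,e^3)$. Then $M$ is an integer matrix with at most $2(R+1)n$ columns, and its rows and columns have $\ell_1$ norm at most $18$. Maps acting on different coordinates commute, so
$$B_2^\top e^1=Fe^2+B_1e^3.\tag{4}$$

**Lemma 10** *Let $\tau\ge8C_0$. There is a random variable $Y\ge0$ with $\mathbb EY\le C_1n/\tau^2$, for an absolute constant $C_1$, such that the following hold whenever $\sigma$ is tame.*

1. *Some $w$ has $Mw=0$, $\|w\|_\infty\le12\tau$ and $\langle\sigma_0,w^1_0\rangle=\|\sigma_0\|_2^2$.*
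2. *Every $w$ with $\|w\|_\infty\le1$ satisfies $\langle\sigma_R,w^1_R\rangle\ge\langle\sigma_0,w^1_0\rangle-6\tau\|Mw\|_1-Y$.*

**Proof.** For item 1, take $\phi$ from Lemma 9 and set
$$w=(\sigma-B_1\phi,\;-B_2^\top\phi,\;-F\phi).$$
The norm bound follows from that lemma, and the two equalities follow from (1).

For item 2, apply Lemma 9 in the second coordinate to obtain $\psi\in\mathbb R^{I\times J\times V}$. Let $\sigma'$ and $\psi'$ be the restrictions of $\sigma$ and $\psi$ to the wires $V'$. Using in turn the orthogonality of $U_t$, (1) and (4), we get
$$\begin{aligned}\langle\sigma_R,w^1_R\rangle-\langle\sigma_0,w^1_0\rangle&=\langle\sigma',Fw^1\rangle=\langle\sigma',e^1\rangle\\&=\langle\sigma'-B_2\psi',e^1\rangle+\langle F^\top\psi',e^2\rangle+\langle B_1^\top\psi',e^3\rangle.\end{aligned}$$
Lemma 9 bounds the coefficients of $e^1$ by $4\tau$ and those of $e^3$ by $12\tau$. For $0<t<R$ we have $(F^\top\psi')_t=\psi_t-U_{t+1}^\top\psi_{t+1}$. This is bounded by $6\tau$, because the equations $\sigma_t-U_{t+1}^\top\sigma_{t+1}=0$ are local relations. Together, these terms contribute at most $6\tau\|Mw\|_1$ in absolute value.

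It remains to consider layers $0$ and $R$ of $e^2$. Since $\|e^2\|_\infty\le9$, they contribute at most $18(\|\psi_1\|_1+\|\psi_R\|_1)$. Define $Y$ by replacing each coordinate of $|\psi|$ in this expression by its bound from item 3 of Lemma 9.

The $l$-th maximum in that bound has at most $10^l$ terms. Each has $L_4$ norm $O(\tau^{-2})$, since $(|x|-\tau)_+\le|x|^3/\tau^2$. The maximum therefore has expectation $O(10^{l/4}\tau^{-2})$. As $10^{1/4}<2$, the series over $l$ converges, and $\mathbb EY=O(n/\tau^2)$. ∎

### 4.6. From correlation to instability

**Proof of Theorem 3.** Take $\kappa$ from Lemma 6 with $d=18$. Fix an integer $\tau\ge8C_0$ so large that $\epsilon=\kappa/(12\tau)$ satisfies $C_1/\tau^2\le\epsilon/32$. Then set
$$\Lambda=\lceil192/\epsilon\rceil,\qquad H=2\Lambda^2,\qquad K=H+6\tau\Lambda.$$
These constants depend only on $g$.

Apply Lemma 6 to $M$, with $S$ the set of columns of $w^1_0$. Then $\beta$ is bounded and $W\le C_2Rn$, where $C_2$ depends only on $g$. Choose $R=\lfloor\epsilon/(32C_2\delta)\rfloor$, so that $\delta W\le\epsilon n/32$. For small enough $\delta$ we also have $3\cdot2^{-R/2}\le\epsilon/32$.

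*The random target.* Obtain $s$ by rounding each coordinate of $\Lambda\sigma_0$ to the nearest even integer in $[-H,H]$. The *blocks* $s(\cdot,\cdot,v)$, for $v\in V_0$, are independent, and each has a symmetric distribution. Coordinatewise,
$$|s/\Lambda-\sigma_0|\le\frac1\Lambda+\frac{\sigma_0^2}{2\Lambda}.$$
Hence $\zeta=\sqrt n\,\|s/\Lambda-\sigma_0\|_2$ satisfies $\mathbb E\zeta\le2n/\Lambda\le\epsilon n/96$. Exchanging $\sigma_0$ with $s/\Lambda$, or $\sigma_R$ with $Us/\Lambda$, changes the inner product with a vector in $[-1,1]^n$ by at most $\zeta$.

*Forced correlation.* Take a $\delta$-optimal rule, replaced by its mean if it has a seed, and let $w=w(h_{f_s})$. Suppose first that $\sigma$ is tame. Item 3 of Lemma 6 applies to $\epsilon$ times the solution in Lemma 10. Comparing it with item 2 of Lemma 6, and dividing by $\Lambda$, gives
$$\langle\sigma_0,w^1_0\rangle-6\tau\|Mw\|_1\ge\epsilon\|\sigma_0\|_2^2-2\zeta-\delta W.$$
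By item 2 of Lemma 10,
$$\Lambda^{-1}\langle Us,w^1_R\rangle\ge\epsilon\|\sigma_0\|_2^2-3\zeta-\delta W-Y.$$

If $\sigma$ is not tame, this inequality holds after subtracting $\|\sigma_R\|_1+\|\sigma_0\|_2^2$ from the right side. That quantity has $L_2$ norm at most $3n$. By Cauchy–Schwarz and Lemma 8, the correction has expectation at most $3n2^{-R/2}\le\epsilon n/32$. Taking expectations and using (1), we obtain
$$\mathbb E\langle Us,w^1_R\rangle\ge\Lambda n\Big(\frac\epsilon4-4\cdot\frac\epsilon{32}\Big)\ge n.\tag{5}$$

*Items 1 and 2.* Let $w^{(v)}$ be the value of $w^1_R$ when block $v$ of $s$ is negated. Negation preserves the distribution of $s$, so
$$\mathbb E\big[s(i,i',v)\,w^1_R(i,i',v')\big]=\tfrac12\,\mathbb E\big[s(i,i',v)\,(w^1_R-w^{(v)})(i,i',v')\big].$$
The entries of $U$ are at most $2^{-R}$ in absolute value. Hence (5) gives
$$n\le H2^{-R-1}\sum_{v\in V_0}\mathbb E\|w^1_R-w^{(v)}\|_1.$$
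For some $s$ and $v$, the two policies therefore differ by at least $2^{R+1}|I|^2/H$ in summed total variation. Their targets differ on at most $2H|I|^2$ inputs. Change these labels one at a time. Some step moves the policy by at least $2^R/H^2$, which proves item 1. The changed input has probability at most $1/|\mathcal Z|$, so also $L\ge2^R/H^2$.

*Item 3.* Since $w(h)$ is linear in $h$, inequality (5) also holds for a rule with a seed, with the expectation including the seed. Fix the seed and a site $u$ of layer $R$. The number $w^1_R(u)\in[-1,1]$ is computed with at most $2Q$ label queries. Answer each query by revealing the entire block, if any, that determines it. Given the revealed blocks, the others still have mean zero. Therefore
$$\mathbb E[(Us)(u)\,w^1_R(u)]\le2QH2^{-R}.$$
Summing over the $n$ sites and using (5) gives $Q\ge2^R/(2H)$.

Since $R=\Theta(1/\delta)$ and $H$ is a constant, all three bounds are $2^{\Omega(1/\delta)}$. ∎

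## Appendix A. Missing proofs

**Proof of Theorem 1.** Let $m=\lceil2/\delta\rceil$. Call $q\in[0,1]^{\mathcal Z\times\mathcal Y\times[m]}$ *feasible* if:

- $q_{z,y,i}=0$ whenever $i/m$ is not attainable on $y$;
- $q_{z,y,i}+q_{z,y',i'}\le1$ whenever $y\ne y'$ and $(i/m,i'/m)$ is not attainable on $(y,y')$.

For each target $f$, choose a feasible $q$ maximizing $\Phi_f(q)-\Omega(q)$, where
$$\Phi_f(q)=\frac1m\sum_{x,i}D(x)\min_{z\in\rho(x)}q_{z,f(x),i},\qquad\Omega(q)=\frac{\delta}{2km}\sum_{z,y,i}\mu(z)q_{z,y,i}^2 .$$
If $h^*$ is optimal, the indicators of the events $g(h^*(z),y)\ge i/m$ are feasible and have $\Phi_f\ge\mathrm{acc}_f^*-1/m$. Since $0\le\Omega\le\delta/2$, the maximizer has $\Phi_f(q)\ge\mathrm{acc}_f^*-\delta$.

*The policy.* Put $u_y(z)=\frac1m\sum_iq_{z,y,i}$. We claim that $u(z)\in P$. Fix $y\ne y'$ and draw $\theta$ uniformly from $(0,1)$. Let $i$ be the largest index with $q_{z,y,i}>\theta$, and let $i'$ be the largest with $q_{z,y',i'}>1-\theta$, taking zero if there is none. By feasibility, $(i/m,i'/m)$ is attainable on $(y,y')$. Its expectation is also attainable, and it dominates $(u_y(z),u_{y'}(z))$. Since $g$ is pairwise, the claim follows.

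Triangulate the polytope $P\cap[0,1]^k$, choose an attaining distribution at each vertex, and interpolate linearly. This gives a Lipschitz map $G$, depending only on $g$, with $g(G(u),y)\ge u_y$ for all $y$. Set $h_f(z)=G(u(z))$. Then $\mathrm{acc}_f(h_f)\ge\Phi_f(q)$, so the rule is $\delta$-optimal.

*Stability.* Let $q,q'$ be the maximizers for targets $f,f'$ that differ with probability $\eta$. For $\tau>0$, put $d=q'-q$ and $e=\mathrm{clip}_\tau(d)$. Clipping is odd, nondecreasing and $1$-Lipschitz. So for any coordinates $a,b$ and either sign, $e_a\pm e_b$ lies between $0$ and $d_a\pm d_b$. Each $e_a$ also lies between $0$ and $d_a$. It follows that $q+e$ and $q'-e$ are feasible.

Writing $e_a-e_b=t(d_a-d_b)$ with $t\in[0,1]$, we have
$$(q+e)_a+(q'-e)_b=(1-t)(q_a+q'_b)+t(q'_a+q_b).$$
Thus $\min(q+e)+\min(q'-e)\ge\min q+\min q'$ over any set of coordinates. Apply this to the inputs on which $f$ and $f'$ agree, and use $\|e\|_\infty\le\tau$ for the others. This gives
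$$\Phi_f(q+e)+\Phi_{f'}(q'-e)\ge\Phi_f(q)+\Phi_{f'}(q')-2\tau\eta.$$
By the optimality of $q$ and $q'$,
$$2\tau\eta\ge\Omega(q)+\Omega(q')-\Omega(q+e)-\Omega(q'-e)=\frac{\delta\tau}{km}\sum_{z,y,i}\mu(z)(|d_{z,y,i}|-\tau)_+.$$
Divide by $\tau$ and let $\tau\to0$ to obtain $\mathbb E_\mu\|u(z)-u'(z)\|_1\le2k\eta/\delta$. Stability follows because $G$ is Lipschitz.

For the accuracy gain with two labels, take $G(u)(1)=(1+u_1-u_2)/2$, which gives $C_g=2$. For the lower bound, take a single corrupted input and three inputs of probabilities $1/2-2\delta$, $1/2-2\delta$ and $4\delta$. Give the first two different labels. A $\delta$-optimal policy predicts the label of the third with probability at least $3/4$. Changing that label moves the prediction by at least $1/2$, so $L\ge1/(8\delta)$. ∎

**Proof of Theorem 2.** Put $\gamma=\max\{1,\max_y\sum_ag(a,y)\}$ and $\nu(z)=\mu(z)+\sum_{x\in\rho^{-1}(z)}D(x)$. Discard the inputs with $D(x)=0$, and use a fixed prediction wherever $\nu(z)=0$.

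A state is a pair $w=(h,\pi)$, where $h$ is a policy and $\pi_x\in\Delta(\rho(x))$. Its payoff is
$$\Psi(h,\pi)=\sum_xD(x)\sum_z\pi_x(z)\,g(h(z),f(x)).$$
For $r=1,2$, use the norms
$$\|w\|_r^r=\sum_z\nu(z)\|h(z)\|_r^r+\sum_xD(x)\|\pi_x\|_r^r .$$
The squared $2$-norm diameter of the set of states is at most $2(\alpha+2)$.

Define a linear map $A_f$ whose blocks at $z$ and at $x$ are, respectively,
$$\frac1{\gamma\nu(z)}\sum_{x\in\rho^{-1}(z)}D(x)\pi_x(z)\,g(\cdot,f(x))\qquad\text{and}\qquad-\frac1\gamma\big(g(h(z),f(x))\big)_{z\in\rho(x)}.$$
It has norm at most one for $r=1,2$. For the blocks at $z$ this is Jensen's inequality, and for the blocks at $x$ it follows from $|g(h(z),y)|\le\gamma\|h(z)\|_r$.

Let $\mathrm{proj}$ project each block onto its simplex in the Euclidean norm. Starting with uniform distributions, iterate
$$\bar w_t=\mathrm{proj}(w_{t-1}+A_fw_{t-1}),\qquad w_t=\mathrm{proj}(w_{t-1}+A_f\bar w_t).$$
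For any state $w$, the two projections and the norm bound give, in the $2$-norm,
$$\begin{aligned}2\langle A_f\bar w_t,w-w_t\rangle&\le\|w-w_{t-1}\|^2-\|w-w_t\|^2-\|w_t-w_{t-1}\|^2,\\2\langle A_fw_{t-1},w_t-\bar w_t\rangle&\le\|w_t-w_{t-1}\|^2-\|w_t-\bar w_t\|^2-\|\bar w_t-w_{t-1}\|^2,\\2\langle A_f(\bar w_t-w_{t-1}),w_t-\bar w_t\rangle&\le\|\bar w_t-w_{t-1}\|^2+\|w_t-\bar w_t\|^2.\end{aligned}$$
The left sides add up to $\frac2\gamma[\Psi(h,\bar\pi_t)-\Psi(\bar h_t,\pi)]$. Sum over $t\le T=\lceil\gamma(\alpha+2)/\delta\rceil$. The average $(\hat h,\hat\pi)$ of the states $\bar w_t$ satisfies $\Psi(h,\hat\pi)-\Psi(\hat h,\pi)\le\delta$ for all $h$ and $\pi$. Hence $h_f=\hat h$ is $\delta$-optimal. Each update uses only neighbors in the bipartite graph of $\rho$, which gives the query bound.

Projection onto a simplex is continuous and piecewise affine. On each piece, its derivative centers the coordinates in the support and sets the others to zero. It is therefore $2$-Lipschitz in $\ell_1$. If $f$ and $f'$ differ with probability $\eta$, then $\|(A_f-A_{f'})w\|_1\le b$ for every state, where $b=(\alpha+2)\eta$. The $1$-norm distances between the two runs thus satisfy
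$$\bar d_t\le4d_{t-1}+2b,\qquad d_t\le10d_{t-1}+6b,\qquad d_0=0.$$
So $\bar d_t\le10^tb$. Since $\mu\le\nu$, the rule is $(\alpha+2)10^T$-stable. ∎

**Proof of Proposition 4.** Every gain with two labels is pairwise. Let $k\ge3$ and $t<1/2$. The vector with all coordinates $1/2$ is attainable on pairs. However, no action has a total gain of $3/2$ or more on three labels, so the vector is not attainable. The same argument applies without abstention.

Now let $t\ge1/2$, and let $u_1\ge u_2\ge\dots\ge u_k$ be attainable on pairs. If $u_1\le t$, abstaining attains $u$. Otherwise, take $p$ attaining $(u_1,u_2)$. Move the mass of all other labels to abstention, together with $\min\{p(1),p(2)\}$ from each of labels $1$ and $2$. Neither of the two gains decreases. Since $u_1>t$, label $1$ still has positive mass, so label $2$ has none. All labels other than $1$ now have the same gain, which is at least $u_2$.

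For the ordinal gain, let $u$ be attainable on pairs. Consider the intervals $\{b\in[1,k]:|b-y|\le(k-1)(1-u_y)\}$. Any two of them contain the mean of a distribution attaining that pair, so all have a common point $b$. The distribution on $\{\lfloor b\rfloor,\lceil b\rceil\}$ with mean $b$ attains $u$. ∎

**Proof of Corollary 5.** Take the structure of Theorem 3 for the accuracy gain with three labels and uniform $D$. The vertices are the pairs $(x,y)$. The hyperedges are the triples $\{(x_1,1),(x_2,2),(x_3,3)\}$ for which $x_1,x_2,x_3$ have a common corruption. A target $f$ gives weight one to the vertices $(x,f(x))$ and zero to the rest.

An optimal policy $h^*$ gives the fractional independent set $b_{x,y}=\min_{z\in\rho(x)}h^*(z)(y)$, of weight $|\mathcal X|\,\mathrm{acc}_f^*$. Conversely, given a fractional independent set $b$, assign probability $\max_{x\in\rho^{-1}(z)}b_{x,y}$ to label $y$ at $z$, and divide the remaining probability equally. This turns a $(1-\delta)$-approximation into a $\delta$-optimal rule. Since $\alpha=2$, it satisfies $\sum_zd_{TV}(h(z),h'(z))\le2\|b-b'\|_1$. Changing one label changes two weights, so item 1 of Theorem 3 gives the result. ∎

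**Proof of Lemma 6.** If every facet inequality of $P$ involved at most two labels, then $g$ would be pairwise. So some facet $\sum_ya_yu_y\le a_0$ has a support $\mathcal Y'$ of size at least three. Its coefficients are nonnegative because $P$ is downward closed. Normalize so that $\max_ya_y=1$, and assume that $1,2,3\in\mathcal Y'$. For the accuracy gain, use the facet $\sum_yu_y\le1$. We take $y_0=1$ and $a=a_1$.

Fix $u^*$ in the relative interior of the facet. Given a policy, define
$$m_y(z)=a_y\big(g(h(z),y)-u_y^*\big),\qquad\mathrm{slack}(z)=-\sum_{y\in\mathcal Y'}m_y(z)\ge0.$$
A distribution that attains a point of the facet does so with equality on $\mathcal Y'$. We can therefore choose $\kappa\in(0,1]$ so that every zero-sum vector $(m_y)_{y\in\mathcal Y'}$ with entries at most $d\kappa$ in absolute value arises from some distribution over actions.

We now list the inputs with their weights. The number $W$ is their total weight, and $D$ is proportional to the weights. We measure the contribution of an input $x$ to $W\,\mathrm{acc}_{f_s}$ relative to its weight times $u^*_{f_s(x)}$. These offsets add up to $c_s$.

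*Links.* Split $\mathcal Y'$ into three *types*: $\{1\}$, $\{2\}$ and the rest. A link of a given type between $z$ and $z'$ has one input for each label $y$ of that type. This input has label $y$, weight $2Ka_y$ and corruptions $\{z,z'\}$. Summing over the labels of the type, the link contributes
$$K\sum_y\big(m_y(z)+m_y(z')\big)-K\cdot\mathrm{gap},\qquad\text{where }\mathrm{gap}=\sum_y|m_y(z)-m_y(z')|.$$

*Rings.* Create points $z_i^\pm$ for each column $i$, so that $w_i(h)=m_1(z_i^+)-m_1(z_i^-)$. For each nonzero row of $M$, expand its integer coefficients to write the corresponding coordinate of $Mw(h)$ as
$$\sum_{l=1}^{2b}(-1)^lm_1(z_l).$$
Here $b\le d$, and each $z_l$ is one of the points $z_i^\pm$. Create new points $r_1,\dots,r_{2b}$. Link $r_l$ to $z_l$ with type 1. Link $r_l$ to $r_{l+1}$, cyclically, with type 2 for odd $l$ and type 3 for even $l$.

*Switches.* For $i\in S$, link $z_i^+$ to $z_i^-$ with type 3, and add $H$ switches. A switch is a pair of inputs, each of weight $2a_1a_2/(a_1+a_2)\le1$, with corruption sets $\{z_i^+\}$ and $\{z_i^-\}$. Their labels are $(1,2)$ in state $+1$ and $(2,1)$ in state $-1$. Under $f_s$, the first $(H+s_i)/2$ switches have state $+1$ and the others have state $-1$.

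Put $\theta=a_2/(a_1+a_2)$ and $\Delta_y^i=m_y(z_i^+)-m_y(z_i^-)$. A switch in state $\pm1$ contributes
$$\theta\big(m_1(z_i^+)+m_1(z_i^-)\big)+(1-\theta)\big(m_2(z_i^+)+m_2(z_i^-)\big)\pm\big(\theta\Delta^i_1-(1-\theta)\Delta^i_2\big).$$

*Balancing.* Apart from the gaps and the signed switch terms, each $m_y(z)$ so far has a coefficient between $0$ and $(d+1)K$. For each $z$ and each $y\in\mathcal Y'$, add an input with label $y$ and corruption set $\{z\}$, whose weight raises this coefficient to $(d+2)K$. Then
$$W\,\mathrm{acc}_{f_s}(h)=c_s+\sum_{i\in S}s_i\big(w_i(h)-(1-\theta)(\Delta^i_1+\Delta^i_2)\big)-K\sum_{\text{links}}\mathrm{gap}-(d+2)K\sum_z\mathrm{slack}(z).\tag{6}$$

We have $|\mathcal Z|\le2(d+1)N$ and $W=(d+2)K|\mathcal Z|\sum_ya_y$. The bounds on $\alpha$, $\beta$ and $W$, and item 1, follow from the construction. For the accuracy gain all weights are bounded integers, since $H$ is even, and the switch inputs have weight one. Splitting the other inputs into copies of weight one makes $D$ uniform and keeps $\beta$ bounded.

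*Item 2.* In a ring, the links of type 2 match the odd points with the even points, and so do the links of type 3. Substitute $m_1=-\sum_{y\ne1}m_y-\mathrm{slack}$ into $\sum_l(-1)^lm_1(r_l)$. It follows that the corresponding coordinate of $Mw(h)$ is, in absolute value, at most the sum of the gaps of all links at the points $r_l$ and the slacks of these points.

Similarly, $|\Delta_1^i+\Delta_2^i|$ is at most the gap of the link between $z_i^+$ and $z_i^-$ plus their two slacks. No gap or slack is used twice, and $|s_i|\le K$. So (6) implies item 2.

*Item 3.* Set $m_y=0$ everywhere for $y\notin\{1,2,3\}$. Let $(m_1,m_2,m_3)$ be $(w_i,-w_i,0)$ at $z_i^+$ and zero at $z_i^-$. In a ring, set $m_1(r_l)=m_1(z_l)$, and define $t_0=0$ and $t_l=-m_1(z_l)-t_{l-1}$. Let $(m_2,m_3)$ at $r_l$ be $(t_l,t_{l-1})$ for odd $l$ and $(t_{l-1},t_l)$ for even $l$.

Since $Mw=0$, we have $t_{2b}=0$, so all gaps and slacks vanish. All entries are at most $d\kappa$ in absolute value, so they arise from a policy. By (6), this policy has $W\,\mathrm{acc}_{f_s}=c_s+\langle s,w\rangle$. ∎

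**Proof of Lemma 7.** Take the at most $2R$ gates that touch the connected set, together with all their wires. By the girth bound, their incidence graph is a tree. Root it at a leaf wire $v_0$. Each gate then has a parent wire, three *siblings* on the same side of the gate as the parent, and four *opposite* wires on the other side. Each wire has at most one child gate.

We claim that the vectors $\chi_v$ of the root and of all siblings are orthonormal. They are unit vectors, and distinct wires have orthogonal vectors unless a directed path joins them. Such a path passes through at most $R$ gates, so by the girth bound it would be the path in the tree. Follow that path from an endpoint of maximum depth. It enters the parent gate of this endpoint and leaves through the parent wire or another sibling. Both lie on the side at which it entered, so the path is not directed. This proves the claim.

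Define numbers $b_v$ from the bottom up, with $b_v=c_v$ if $v$ has no child gate. At a gate with parent $v$, siblings $s$ and opposite wires $o$, expand
$$\sum_ob_o\chi_o=e\,\chi_v+\sum_se_s\chi_s,$$
and set $b_v=c_v+e$. The gate is orthogonal with entries $\pm1/2$, so
$$\sum_se_s^2=\sum_ob_o^2-(b_v-c_v)^2,\qquad|b_v|\le|c_v|+\tfrac12\sum_o|b_o|.$$
Summing the inequality over all wires gives $\|b\|_1\le2\|c\|_1$. By construction,
$$\sum_vc_v\chi_v=b_{v_0}\chi_{v_0}+\sum_s(b_s+e_s)\chi_s,$$
where the last sum is over the siblings at all gates. By orthonormality, the squared norm of this vector is at most
$$2\Big(b_{v_0}^2+\sum_s(b_s^2+e_s^2)\Big)=2\sum_v\big(b_v^2-(b_v-c_v)^2\big)\le4\sum_vb_vc_v\le8\|c\|_\infty\|c\|_1.\qquad∎$$
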